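# Optimal setup cycles for the stationary Minimax Regret Uncapacitated Lot Sizing model in continuous time

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the Minimax Regret Uncapacitated Lot Sizing model in which the setup cost, the unit production cost and the demand may vary arbitrarily over time within fixed intervals. In continuous time, we prove that equally spaced setups are optimal up to an additive constant independent of the horizon. When only the demand is uncertain, we determine the optimal cycle and the long-run regret exactly, and give a square-root formula whose long-run regret is within 0.5% of the optimum. In this case the number of worst-case second-stage setups per cycle is a devil's staircase in the ratio of the demand bounds, and is irrational for a set of ratios of positive measure. In discrete time the regret formula holds up to a rounding error, but every constant cycle can be suboptimal by a factor of at least $3/2$.

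*Keywords:* minimax regret, lot sizing, economic order quantity, interval uncertainty, Frenkel–Kontorova model

## 1. Introduction

The Uncapacitated Lot Sizing model [1] chooses setup times so as to balance setup costs against inventory holding costs. Suppose that the setup cost $f$, the unit production cost, the unit holding cost $h$ and the demand rate $d$ are constant. In continuous time and in the long run, the setups should then be equally spaced, with the Economic Order Quantity (EOQ) cycle [2]

$$L_{\mathrm{EOQ}}(d)=\sqrt{2f/(hd)}.$$

In the Minimax Regret Uncapacitated Lot Sizing (MRULS) model, the setups are fixed before the data are known, and are compared with the best plan in hindsight. Zhang [3] introduced the model for interval demands, and Li and Romero Morales [4] added interval setup and production costs. Both papers propose dynamic programs for a finite horizon. We do not use these algorithms. We ask what replaces the EOQ rule when the intervals are the same at all times: should the setups still be equally spaced, and how far apart?

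Robust versions of the EOQ model were studied by Lowe and Schwarz [5], Dobson [6] and Yu [7]. There the parameters are unknown constants, and a single order quantity is chosen. In the MRULS model the demand may change within each cycle, so the regret depends on how the two plans interleave. The usual convexity argument for equal spacing then no longer applies. For combinatorial problems with interval costs, the standard rule is to optimize for the midpoint scenario, which loses a factor of at most two [8]. We know of no earlier solution of the stationary MRULS model.

In this paper we first show that, in continuous time, equal spacing is optimal up to an additive constant under all three types of uncertainty in [4] (Theorem 3.1). We then solve the continuous-time model with known costs and demand in $[a,b]$, $0<a<b$.

- The optimal cycle $L^\star$ and the long-run regret are given by the unique maximizer of an explicit function of one variable (Theorem 4.3).
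- The worst-case plan in hindsight makes $\rho^\star$ setups per cycle. As $a/b$ varies, $\rho^\star$ stays at each rational value in $(1/2,1)$ over a whole interval, yet it is irrational on a set of positive measure (Theorem 4.4).
- The cycle $L_{\mathrm{EOQ}}(D)$ has long-run regret within 0.5% of the optimum (Theorem 4.5), where
$$D=\frac{a+b}{2}+a\sqrt{\frac{b-a}{b+a}}.\tag{1}$$
The midpoint rule can lose more than 17%. If $b\le\sqrt5\,a$, then $L^\star<L_{\mathrm{EOQ}}(b)$, so one should set up more often than is optimal for any admissible constant demand.

Section 5 returns to discrete time under demand uncertainty.

The worst-case problem turns out to be a Frenkel–Kontorova chain with a piecewise parabolic potential. Its ground states were found by Aubry [9]; see also [10]. Lemma 4.1 is that known computation in the form we need, and the optimality of evenly spread integer sequences used in it also appears in [11, 12]. Our contributions are the reduction to this chain, the lower bound for arbitrary first-stage plans, and the solution of the outer minimization.

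## 2. Formulation and general results

A *plan* on the horizon $[0,T)$ is a set $S=\{t_0,\dots,t_{N-1}\}$ with $0=t_0<\dots<t_{N-1}<t_N:=T$. Its cycle lengths are $L_k=t_{k+1}-t_k$. As in [4], the demand at time $t$ is produced at the last setup $m(t)\le t$. We define $\hat m(t)$ in the same way for a second-stage plan $\hat S$.

A *scenario* consists of measurable functions $f(t)\in[\underline f,\overline f]$, $p(t)\in[\underline p,\overline p]$ and $d(t)\in[\underline d,\overline d]$, where $\underline f,\underline d>0$. The holding cost $h>0$ is known. The regret of $S$ against $\hat S$ is

$$\sum_{t\in S}f(t)-\sum_{t\in\hat S}f(t)+\int_0^T d(t)\big[p(m(t))-p(\hat m(t))+h(\hat m(t)-m(t))\big]\,dt,\tag{2}$$

and $R(S)$ denotes its supremum over all $\hat S$ and all scenarios. Restricting both plans to integer times gives the MRULS model of [4] with stationary data. We write $S_{L,T}=\{0,L,2L,\dots\}\cap[0,T)$ and $\overline P=(\overline p-\underline p)\overline d$.

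A *pattern* is a periodic response to the plan that sets up at the integers. It consists of an integer $K\ge1$, a nonempty $K$-periodic set $X\subset\mathbb R$ with finitely many points per period, and a $K$-periodic scenario. With $\hat m(x)=\max\{w\in X:w\le x\}$, its *triple* is

$$\begin{aligned}
F&=\frac1K\Big[\sum_{k=0}^{K-1}f(k)-\sum_{w\in X\cap[0,K)}f(w)\Big],\\
P&=\frac1K\int_0^K d(x)\,[p(\lfloor x\rfloor)-p(\hat m(x))]\,dx,\\
C&=\frac hK\int_0^K d(x)\,[\hat m(x)-\lfloor x\rfloor]\,dx.
\end{aligned}$$

If time is stretched by a factor $L$, the average regret per cycle is $F+PL+CL^2$. Let $\mathcal V$ be the closed convex hull of the triples of all patterns. Every element of $\mathcal V$ satisfies

$$F\le\overline f,\qquad |P|\le\overline P,\qquad C\le h\overline d/2.\tag{3}$$

The next lemma shows that a response to an equally spaced plan can be used against any plan.

**Lemma 2.1.** *For every $(F,P,C)\in\mathcal V$ and every plan $S$,*

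$$R(S)\ge\sum_{k=0}^{N-1}\big(F+PL_k+CL_k^2\big)-2\overline f.$$

*Proof.* The inequality is linear in the triple, so it suffices to consider a pattern. Shift the pattern by a uniformly random integer in $\{0,\dots,K-1\}$. Its distribution is then invariant under integer shifts.

Let $\tau$ be zero on $(-\infty,0]$ and linear on each $[k,k+1]$, with $\tau(k)=t_k$ for $0\le k\le N$. Put $L_k=0$ for $k<0$. Use $\tau$ to carry the scenario from $[0,N)$ to $[0,T)$, and let $\hat S=\tau(X\cap[0,N))$. If $0\notin X$, add to $\hat S$ a setup at $0$ and another at a small time $\varepsilon>0$. Give the latter the unit production cost $p(\hat m(0))$ of the pattern. Letting $\varepsilon\to0$ in (2), we obtain

$$\begin{aligned}
R(S)\ge{}&\sum_{k=0}^{N-1}f(k)-\sum_{w\in X\cap[0,N)}f(w)-2\overline f\\
&+\sum_{k=0}^{N-1}L_k\int_k^{k+1}d(x)\big[p(k)-p(\hat m(x))+h\big(\tau(\hat m(x))-\tau(k)\big)\big]\,dx.
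\end{aligned}$$

The two setup sums contribute $FN$ in expectation, and the production terms contribute $P\sum_kL_k$. For $x\in[k,k+1)$,

$$\tau(\hat m(x))-\tau(k)=L_k(\hat m(x)-k)^+-\sum_{r\ge1}L_{k-r}\,\big|[\hat m(x),\infty)\cap[k-r,k-r+1]\big|,$$

where $|\cdot|$ denotes length. By shift invariance, the expected holding term is therefore

$$A\sum_kL_k^2-\sum_{r\ge1}B_r\sum_kL_kL_{k-r},$$

with

$$A=h\,\mathbb E\int_0^1d(x)\,\hat m(x)^+dx,\qquad B_r=h\,\mathbb E\int_0^1d(x)\,\big|[\hat m(x),\infty)\cap[-r,1-r]\big|\,dx.$$

Here $B_r\ge0$ and $A-\sum_rB_r=C$. The Cauchy–Schwarz inequality gives $\sum_kL_kL_{k-r}\le\sum_kL_k^2$, so the expected holding term is at least $C\sum_kL_k^2$. □

For $L>0$, define

$$g(L)=\sup_{(F,P,C)\in\mathcal V}\ (F/L+P+CL).\tag{4}$$

This is the long-run maximum regret per unit time of the cycle $L$.

**Lemma 2.2.** *We have $g(L)\ge\overline P$, and $g(L)\to\infty$ as $L\to0$ or $L\to\infty$. Moreover,*

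$$R(S_{L,T})\le g(L)(T+L)+\overline f\qquad\text{and}\qquad\lim_{T\to\infty}R(S_{L,T})/T=g(L).$$

*Proof.* Take $f\equiv\underline f$ and $d\equiv\overline d$. The set $X=\mathbb Z+\frac12$, with $p=\overline p$ on $\mathbb Z$ and $p=\underline p$ elsewhere, has triple $(0,\overline P,0)$. With $p$ constant, $X=2\mathbb Z$ has triple $(\underline f/2,0,-h\overline d/2)$, and $X=\frac12\mathbb Z$ has triple $(-\underline f,0,h\overline d/4)$. This proves the first two claims.

Now fix a second-stage plan and a scenario on $[0,T)$, and let $K=\lceil T/L\rceil$. If $T<KL$, extend them to $[0,KL)$ by a second-stage setup at $T$ with $p(T)=\underline p$. The integrand of (2) is nonnegative on $[T,KL)$, so the regret falls by at most $\overline f$. Rescaling time by $1/L$ and repeating periodically gives a pattern. The extended regret equals $K(F+PL+CL^2)\le g(L)KL$, which proves the upper bound.

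Finally, Lemma 2.1 gives $\liminf_TR(S_{L,T})/T\ge F/L+P+CL$ for every triple in $\mathcal V$. □

## 3. Optimality of equal spacing

The function $g$ is finite by (3) and lower semicontinuous by (4). By Lemma 2.2 it has a minimizer $L^\star$. Put $\gamma=g(L^\star)$.

**Theorem 3.1.** *In the continuous-time model of Section 2, every plan $S$ on $[0,T)$ satisfies*

$$R(S)\ \ge\ \gamma T+\frac{\gamma-\overline P}{2L^\star}\sum_{k=0}^{N-1}(L_k-L^\star)^2-2\overline f,$$

*where $\gamma\ge\overline P$. The equally spaced plan satisfies $R(S_{L^\star,T})\le\gamma T+\gamma L^\star+\overline f$. It is therefore optimal up to $\gamma L^\star+3\overline f$ on every horizon.*

*Proof.* By Lemma 2.2, only the lower bound on $R(S)$ needs proof. Let $L$ range over a compact subset of $(0,\infty)$. By (3), the triples in $\mathcal V$ with $F/L+P+CL\ge0$ stay in a bounded set. Hence the supremum in (4) is attained, and the maximizers are locally bounded in $L$.

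Let $\ell_j\downarrow L^\star$, and let $(F_j,P_j,C_j)$ be a maximizer at $\ell_j$. Then

$$F_j/\ell_j+P_j+C_j\ell_j\ \ge\ \gamma\ \ge\ F_j/L^\star+P_j+C_jL^\star,$$

so $F_j\le C_j\ell_jL^\star$. A limit point of these triples is a maximizer at $L^\star$ with $F\le C(L^\star)^2$. Taking $\ell_j\uparrow L^\star$ gives a maximizer with the reverse inequality. A convex combination of the two lies in $\mathcal V$ and satisfies

$$F=C(L^\star)^2,\qquad \gamma=P+2CL^\star.$$

For this triple, $F+PL+CL^2=\gamma L+C(L-L^\star)^2$ for all $L$, and $C\ge(\gamma-\overline P)/(2L^\star)$. Lemma 2.1 completes the proof. □

When $\gamma>\overline P$, the theorem also shows that $\sum_k(L_k-L^\star)^2$ is bounded independently of $T$ for every minimax regret plan.

## 4. Demand uncertainty

From now on $f$ and $p$ are known constants, and $a:=\underline d<b:=\overline d$. Define

$$\kappa=\sqrt{\frac{b-a}{b+a}},\qquad\lambda=\frac{1-\kappa}{1+\kappa},\qquad\beta=\frac{2(b-a)}{a}=\frac{(1-\lambda)^2}{\lambda}.$$

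Note that $\kappa=(1-\lambda)/(1+\lambda)$, and that $\lambda$ increases smoothly from $0$ to $1$ with $a/b$.

### 4.1. Maximum regret of a cycle

Let $Q$ be the piecewise linear interpolation of $x^2$ at the integers. Put

$$\omega_r=\kappa(1-\lambda)^2\lambda^{r-1},\qquad W(\sigma)=\sum_{r\ge1}\omega_rQ(r\sigma).$$

The function $W$ is convex. Summing geometric series gives

$$\sum_rr\omega_r=\kappa,\qquad\sum_rr^2\omega_r=1,\qquad\sum_{r>|j|}(r-|j|)\omega_r=\kappa\lambda^{|j|}\quad(j\in\mathbb Z).\tag{5}$$

We include a short proof of the following ground state computation; cf. [9].

**Lemma 4.1.** *Let $K,M$ be positive integers and $\sigma=K/M$. Let $(k_i)_{i\in\mathbb Z}$ be integers with $k_{i+M}=k_i+K$, and let $(z_i)$ be real and $M$-periodic. Then*

$$E:=\sum_{i=0}^{M-1}\big[(k_{i+1}+z_{i+1}-k_i-z_i)^2+\beta z_i^2\big]\ \ge\ MW(\sigma).$$

*Equality holds for*

$$k_i=\lfloor i\sigma\rfloor,\qquad z_i=\kappa\sum_{j\ge1}\lambda^j(k_{i+j}+k_{i-j}-2k_i),\tag{6}$$

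*and in that case $|z_i|<1/2$.*

*Proof.* Let $G$ denote convolution with the weights $\kappa\lambda^{|j|}$, which sum to one. For any sequence $y$ of at most linear growth, comparing coefficients gives

$$(Gy)_{i+1}-2(Gy)_i+(Gy)_{i-1}=\beta\big((Gy)_i-y_i\big).$$

Fix $k$ and put $n_i=k_{i+1}-k_i$. Take $z=Gk-k$, which is periodic and is given by the second formula in (6). Then $v_i:=n_i+z_{i+1}-z_i=(Gn)_i$, and $v_i-v_{i-1}=\beta z_i$. These are the stationarity conditions of the convex function $z\mapsto E$, so this $z$ is a minimizer.

All sums over $i$ below run over one period. Summation by parts gives $\beta\sum_iz_i^2=\sum_iv_i(n_i-v_i)$. Using (5),

$$\min_zE=\sum_in_iv_i=\sum_{j\in\mathbb Z}\kappa\lambda^{|j|}\sum_in_in_{i+j}=\sum_{r\ge1}\omega_r\sum_i(k_{i+r}-k_i)^2.$$

The integers $k_{i+r}-k_i$ have mean $r\sigma$. By Jensen's inequality for $Q$, their mean square is at least $Q(r\sigma)$. This proves the bound.

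If $k_i=\lfloor i\sigma\rfloor$, these integers lie in $\{\lfloor r\sigma\rfloor,\lfloor r\sigma\rfloor+1\}$, so equality holds. It also follows that $|k_{i+j}+k_{i-j}-2k_i|\le1$. Hence $|z_i|\le\lambda/(1+\lambda)<1/2$. □

For $\rho>0$, define the concave functions

$$c(\rho)=\frac a2+\frac{b-a}{4}\rho-\frac a2\,\rho\,W(1/\rho),\qquad\phi_L(\rho)=f(1-\rho)+hL^2c(\rho).$$

**Proposition 4.2.** *A pattern with $M$ points per period and $\rho=M/K$ has $F=f(1-\rho)$, $P=0$ and $C\le hc(\rho)$. For every rational $\rho\in(0,1]$, some pattern attains equality. Consequently,*

$$\sup_{0<\rho\le1}\phi_L(\rho)\ \le\ Lg(L)\ \le\ \sup_{\rho>0}\phi_L(\rho).\tag{7}$$

*Proof.* The values of $F$ and $P$ are immediate. As in [3, 4], $C$ is largest when $d(x)=b$ for $\hat m(x)>\lfloor x\rfloor$ and $d(x)=a$ elsewhere. For this demand,

$$\frac{KC}{h}=a\int_0^K(\hat m(x)-\lfloor x\rfloor)\,dx+(b-a)\int_0^K(\hat m(x)-\lfloor x\rfloor)^+dx.$$

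List the points of $X$ in increasing order as $w_i=k_i+\frac12+z_i$, with $k_i=\lfloor w_i\rfloor$. The first integral equals $\frac12\big(K-\sum_i(w_{i+1}-w_i)^2\big)$. The second equals

$$\sum_i(w_i-k_i)\big(\min\{w_{i+1},k_i+1\}-w_i\big)\ \le\ \sum_i\Big(\frac14-z_i^2\Big),$$

with equality if the $k_i$ are distinct. By Lemma 4.1,

$$\frac{KC}{h}\le\frac{aK}{2}+\frac{(b-a)M}{4}-\frac a2E\le Kc(\rho).$$

If $\rho\le1$, define the points $w_i=k_i+\frac12+z_i$ by (6) with $\sigma=1/\rho$. Since $|z_i|<1/2$, their integer parts are the $k_i$, and these are distinct. Both inequalities are then equalities. Finally, (7) follows from (4) and the continuity of $c$. □

### 4.2. The optimal cycle

Substitute $\rho=1/(1+s)$ with $s\ge0$. For integer $r$ and $x\ge0$,

$$Q(r+x)=r^2+(2r+1)x+2\sum_{j\ge1}(x-j)^+.$$

Together with (5), this gives

$$c(\rho)=\frac{(b-a)(1-U(s))}{4(1+s)},\tag{8}$$

where

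$$U(s)=\mu s+8\kappa\sum_{r\ge1}\sum_{j\ge1}\lambda^r(rs-j)^+,\qquad\mu=\frac{2a(1+\kappa)}{b-a}=\frac{8\lambda}{(1-\lambda)^2(1+\lambda)}.$$

The function $U$ is convex and depends on the data only through $a/b$. For $s>0$, its one-sided derivatives are

$$U'_+(s)=\mu+8\kappa\sum_{r\ge1}r\lfloor rs\rfloor\lambda^r,\qquad U'_-(s)=\mu+8\kappa\sum_{r\ge1}r(\lceil rs\rceil-1)\lambda^r.\tag{9}$$

They differ exactly when $s$ is rational. In particular, $c$ is strictly concave on $(0,1]$.

**Theorem 4.3.** *In the continuous-time model with known costs and demand in $[a,b]$, $0<a<b$, the function*

$$J(s)=\frac{s(1-U(s))}{(1+s)^2},\qquad s\ge0,$$

*has a unique maximizer $s^\star$, and $0<s^\star<1$. The optimal cycle is unique. The optimal cycle and the minimax regret per unit time are*

$$L^\star=\sqrt{\frac{4fs^\star}{h(b-a)(1-U(s^\star))}},\qquad\gamma=\sqrt{fh(b-a)J(s^\star)}.$$

*Proof.* We have $J(0)=0$ and $J(s)>0$ for small $s>0$. For $s\ge1$ we have $J(s)\le\max\{J(1),0\}$. Moreover,

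$$(1+s)^3J'_\pm(s)=(1-s)(1-U(s))-s(1+s)U'_\pm(s),$$

so $J'_-(1)<0$. Hence the maximum is attained, and only in $(0,1)$. Every maximizer satisfies

$$\Phi_-(s)\le1\le\Phi_+(s),\qquad\text{where }\ \Phi_\pm(s)=U(s)+\frac{s(1+s)}{1-s}U'_\pm(s).\tag{10}$$

For $0<s<s'<1$, the convexity of $U$ gives

$$\Phi_-(s')-\Phi_+(s)\ge U(s')-U(s)\ge\mu(s'-s).\tag{11}$$

Thus (10) has exactly one solution in $(0,1)$, namely $s^\star$.

Let $\rho^\star=1/(1+s^\star)$. By (8), $(1-\rho)c(\rho)=(b-a)J(s)/4$, so $\rho^\star$ maximizes $(1-\rho)c(\rho)$ on $(0,1]$. Therefore $c(\rho^\star)>0$ and

$$c'_+(\rho^\star)\le\frac{c(\rho^\star)}{1-\rho^\star}\le c'_-(\rho^\star).\tag{12}$$

Let $L^\star$ be given by the formula in the statement. The middle term of (12) equals $f/(h(L^\star)^2)$. Hence $\rho^\star$ maximizes the concave function $\phi_{L^\star}$ over all $\rho>0$, and the two bounds in (7) coincide at $L^\star$. For every $L$, (7) gives

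$$g(L)\ge\frac{f(1-\rho^\star)}{L}+hc(\rho^\star)L\ge2\sqrt{fh(1-\rho^\star)c(\rho^\star)}=\sqrt{fh(b-a)J(s^\star)}.$$

Both inequalities are equalities at $L^\star$, and the second is strict for every other $L$. □

### 4.3. The worst case

By strict concavity, $\rho^\star$ is the only maximizer of $\phi_{L^\star}$. Suppose that second-stage plans achieve regret $\gamma T-o(T)$ against $S_{L^\star,T}$. Extending them to patterns as in Lemma 2.2 and applying Proposition 4.2 shows that they make $\rho^\star+o(1)$ setups per cycle. For the same reason, no pattern attains the rate $\gamma$ when $\rho^\star$ is irrational.

A worst case, up to $O(1)$, is given by (6) with $\sigma=1/\rho^\star$. After the setup at time $0$, the second-stage plan sets up at the times $(k_i+\frac12+z_i)L^\star$, $i\ge0$. In cycle $k_i$ the demand is $a$ before this setup and $b$ after it, which is the low–high shape of [4, Proposition 3.3]. In the other cycles the demand is $a$.

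For rational $\rho^\star$, this is the pattern of Proposition 4.2. For irrational $\rho^\star$, the cycles used form a Sturmian sequence, and the same identities hold for sums over $0\le i<M$ with an error $O(1)$. Indeed, $n_i$ and $z_i$ are bounded, and the boundary terms for windows of length $r$ are $O(r^3)$, which is summable against $\omega_r$.

**Theorem 4.4.** *In the setting of Theorem 4.3, $\rho^\star$ is a nondecreasing, locally Lipschitz function of $a/b$ that maps $(0,1)$ onto $(1/2,1)$. It takes each rational value on an interval of positive length, and each irrational value exactly once. The ratios $a/b$ for which $\rho^\star$ is irrational form a nowhere dense set of positive Lebesgue measure.*

*Proof.* We prove the corresponding statements for $s^\star$ as a function of $\lambda$. Fix $s\in(0,1)$. Each derivative in (9) can be written as

$$\frac{8}{1+\lambda}\sum_{r\ge1}(r+q_r-q_{r-1})\lambda^r,$$

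with $q_r=r\lfloor rs\rfloor$ or $q_r=r(\lceil rs\rceil-1)$. In both cases $q_0=0$ and $q_{r-1}\le q_r\le r^2$, so the coefficients lie in $[r,r+r^2]$. Each $\lambda^r/(1+\lambda)$ is strictly increasing in $\lambda$, and $U(s)=\int_0^sU'_+$. Hence $\Phi_\pm(s;\lambda)$ increases strictly and continuously from $0$ to $\infty$ as $\lambda$ runs through $(0,1)$. It is also Lipschitz in $\lambda$, uniformly for $(s,\lambda)$ in compact subsets of $(0,1)^2$.

Let $\lambda_\pm(s)$ solve $\Phi_\pm(s;\lambda)=1$. By (10), $s^\star(\lambda)=s$ exactly when $\lambda\in[\lambda_+(s),\lambda_-(s)]$. By (9), this interval has positive length if $s$ is rational and is a single point otherwise.

Let $\lambda<\lambda'$, $s=s^\star(\lambda)$ and $s'=s^\star(\lambda')$. If $s'>s$, then

$$1\ge\Phi_-(s';\lambda')>\Phi_+(s;\lambda')>\Phi_+(s;\lambda)\ge1,$$

a contradiction. So $s^\star$ is nonincreasing. If $s'<s$, then (10) and (11) give

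$$\mu(\lambda)(s-s')\le\Phi_-(s;\lambda)-\Phi_+(s';\lambda)\le\Phi_+(s';\lambda')-\Phi_+(s';\lambda).$$

So $s^\star$ is locally Lipschitz.

A locally Lipschitz function maps null sets to null sets. Since $s^\star$ takes every irrational value in $(0,1)$, the preimage of these values has positive measure. Finally, $s^\star$ is continuous and cannot be an irrational constant on an interval. Every open interval therefore contains a point where $s^\star$ is rational, and hence a subinterval on which it is rational. This proves nowhere density. □

### 4.4. A square-root formula

Keeping only the linear term of $U$ leads to the demand rate $D$ in (1).

**Theorem 4.5.** *In the setting of Theorem 4.3, let $L_D=\sqrt{2f/(hD)}$. Then*

$$g(L_D)=\frac{h(b-a)L_D}{4}<1.005\,\gamma\qquad\text{and}\qquad L^\star<L_D.$$

*In particular, $L^\star<L_{\mathrm{EOQ}}(b)$ whenever $b\le\sqrt5\,a$.*

*Proof.* We have $(b-a)(1+\mu)=2D$ and $U'_+(0)=\mu$. By (8), $c(1)=(b-a)/4$ and $c'_-(1)=D/2=f/(hL_D^2)$. Thus $\rho=1$ maximizes $\phi_{L_D}$, and (7) gives the value of $g(L_D)$.

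By (12) and strict concavity,

$$\frac{f}{h(L^\star)^2}\ge c'_+(\rho^\star)>c'_-(1)=\frac{f}{hL_D^2},$$

so $L^\star<L_D$. The last claim follows because $D\ge b$ is equivalent to $b^2\le5a^2$.

It remains to bound $g(L_D)/\gamma$. Let $s_0=1/(1+2\mu)$, so that $1-\mu s_0=(1+\mu)s_0$. Then

$$J(s_0)=\frac{1-\delta}{4(1+\mu)},\qquad\text{where }\ \delta=\frac{U(s_0)-\mu s_0}{(1+\mu)s_0}.$$

Since $g(L_D)^2=fh(b-a)/(4(1+\mu))$, Theorem 4.3 gives $\gamma^2\ge(1-\delta)g(L_D)^2$.

Let $\psi$ be the piecewise linear interpolation of $\lambda^x$ at the nonnegative integers. It is decreasing, and for $x\ge0$,

$$\psi(x+1)=\lambda\psi(x),\qquad\sum_{r\ge1}\lambda^r(r-x)^+=\frac{\lambda\psi(x)}{(1-\lambda)^2}.$$

Using $\psi(j+2j\mu)\le\lambda^j\psi(2\mu)$, we obtain

$$\delta=\frac{8\kappa\lambda}{(1+\mu)(1-\lambda)^2}\sum_{j\ge1}\psi(j+2j\mu)\le\frac{\mu}{1+\mu}\,\lambda\,\psi(2\mu).$$

Note that $\lambda\le\mu/8$. We distinguish four cases.

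- Case $\mu\le1/2$. Here $\lambda\le1/16$ and $\psi(2\mu)=1-2\mu(1-\lambda)\le1-15\mu/8$. Thus $\delta\le\mu^2(1-15\mu/8)/8$. This bound is largest at $\mu=16/45$, where it is below $0.006$.
- Case $1/2<\mu\le1$. Here $\psi(2\mu)\le\lambda\le1/8$, so $\delta\le\lambda^2/2\le1/128$.
- Case $\mu>1$ and $\lambda\le1/5$. Here $\psi(2\mu)\le\lambda^2$, so $\delta\le\lambda^3\le1/125$.
- Case $\lambda>1/5$. Here $\delta\le\lambda^{1+\lfloor2\mu\rfloor}\le\lambda^{2\mu}$. From $\ln(1/\lambda)\ge2(1-\lambda)/(1+\lambda)$ we get
$$2\mu\ln(1/\lambda)\ge\frac{32\lambda}{(1-\lambda)(1+\lambda)^2}>5,$$
so $\delta<e^{-5}$.

In all cases $\delta\le1/125$, and $(124/125)^{-1/2}<1.005$. □

For comparison, taking $\rho=1$ in (7) gives $g(L)\ge h(b-a)L/4$ for every $L$. The midpoint cycle $L_{\mathrm{mid}}=L_{\mathrm{EOQ}}((a+b)/2)$ therefore satisfies

$$g(L_{\mathrm{mid}})/\gamma\ \ge\ L_{\mathrm{mid}}/L_D=\sqrt{1+\kappa-\kappa^3}.$$

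This exceeds $1.17$ when $b=2a$.

## 5. Discrete time

Let $V_n$ be the optimal value of the $n$-period MRULS model with known constant costs and demands in $[a,b]$. We number the periods $0,\dots,n-1$, so both plans are subsets of this set that contain $0$.

**Proposition 5.1.** *With $L^\star$ and $\gamma$ as in Theorem 4.3,*

$$(\gamma-hb)n-2f\ \le\ V_n\ \le\ (\gamma+hb)n+\gamma L^\star+f.$$

*The plan with setups in the periods $\lfloor kL^\star\rfloor$ satisfies the upper bound.*

*Proof.* Maximizing (2) over the demand gives

$$f(|S|-|\hat S|)+h\int_0^n\vartheta(\hat m(t)-m(t))\,dt,\qquad\vartheta(x)=\max\{ax,bx\}.$$

For integer plans this is also the worst-case regret in the discrete model. The function $\vartheta$ is increasing and $b$-Lipschitz. Rounding the setups of a plan down does not increase their number, and it lowers the last setup time at any $t$ by less than one.

Rounding $\hat S$ therefore decreases the expression by at most $hbn$, and rounding $S$ increases it by at most $hbn$. Both bounds now follow from Theorem 3.1. □

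For fixed $a/b$, the rate $\gamma$ is proportional to $\sqrt{fhb}$. The relative error in the long run is thus $O(\sqrt{hb/f})$, which vanishes as cycles span more periods. For short cycles, the discrete analogue of Theorem 3.1 is false.

**Proposition 5.2.** *In the discrete model with $f=2$, $h=1$ and demands in $[1,2]$, every constant cycle has long-run maximum regret at least $1/2$ per period. Alternating cycles of lengths $1$ and $2$ gives maximum regret at most $\lceil n/3\rceil$.*

*Proof.* Against $L=1$, take unit demands and set up in every second period. The regret is $1/2$ per period. Against $L\ge2$, shift the plan by $\lfloor L/2\rfloor$. Under the worst demand, the regret is $\lfloor L^2/4\rfloor/L\ge1/2$ per period.

Now let $S$ consist of the periods congruent to $0$ or $1$ modulo $3$. Its worst-case regret against $\hat S$ is

$$2(|S|-|\hat S|)+\sum_t(\hat m(t)-m(t))+\sum_t(\hat m(t)-m(t))^+.$$

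All cycles of $S$ have length at most two. Hence $\sum_t(t-m(t))=n-|S|$, and the last sum equals $|\hat S\setminus S|$. Let $q$ be the number of pairs of consecutive periods that are both outside $\hat S$. Then $\sum_t(t-\hat m(t))\ge n-|\hat S|+q$, so the regret is at most $|S\setminus\hat S|-q$.

If a pair $\{3j,3j+1\}$ contributes two to $|S\setminus\hat S|$, it also contributes one to $q$. Each pair therefore adds at most one, and the bound follows. □

## 6. Conclusions

We have shown that equal spacing is optimal, up to an additive constant, in the stationary continuous-time MRULS model with uncertain setup costs, production costs and demands. Under demand uncertainty alone, we found the optimal cycle and the long-run regret exactly. The worst case depends on the ratio of the demand bounds through a devil's staircase, yet the EOQ cycle for the demand rate (1) is always within 0.5% of the optimal long-run regret. We leave open an explicit optimal cycle when costs and demands are both uncertain, and the exact structure of optimal plans in discrete time.
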